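# Radio resource allocation in OFDMA multi-cell networks at the power of spread spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the downlink of an OFDMA network with $n$ users, $m$ subcarriers and arbitrary frequency-selective gains. A *spread allocation* lets every user divide its power over the band and treats inter-cell interference as noise. Its signal-to-interference ratios define, for each user and transmission format, a fractional number $X$ of subcarriers, of which at most $\delta\le1$ comes from any one subcarrier. We convert a given spread allocation into a feasible OFDMA allocation that meets every demand and uses no more total power.

A deterministic polynomial algorithm does this if every demand of $r$ subcarriers satisfies $X\ge(1+\varepsilon)r$ and $X\ge C\varepsilon^{-6}\delta\log^2(2nm/\varepsilon)$, where $C$ is an absolute constant. Feasibility becomes NP-hard when $1+\varepsilon$ is replaced by $1-\varepsilon$. A randomized algorithm needs only $X\ge C(r+\delta\log\log4m)$, whatever the number of users and cells, and the double logarithm is necessary. As a consequence, any $m$ nonnegative $n\times n$ matrices $F_j$ with zero diagonal admit a partition $S_1,\dots,S_m$ of the indices with $\rho(F_j[S_j])=O(\rho(F_j)/m)$ for every $j$, where $\rho$ is the spectral radius.

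## 1 Introduction

Margin adaptive resource allocation assigns subcarriers, transmission formats and powers so that each user receives a prescribed rate at low total power. Detti, Moretti and Abrardo [1] formulated the multi-cell version, called RRAP, and proved it strongly NP-hard. Further complexity results for OFDMA appear in [2,3]. The two network flow heuristics of [1] come without guarantees, and either may end with part of the demand unserved. The difficulty is that interference can make the power control equations of a subcarrier unsolvable.

Network planning often avoids this difficulty by replacing interference with its average [4,5]. That model suits spread spectrum and frequency hopping. It does not describe a fixed OFDMA assignment, where a single strong interferer can make a subcarrier useless. This raises a basic question: when can an actual assignment deliver, to every user and within one frame, what the averaged model promises?

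We answer this question for arbitrary gains. Section 2 associates with any spread power allocation a total share $X$ and a largest single-subcarrier share $\delta$ for each user and format. Let $r$ be the corresponding number of subcarriers demanded. We prove the following.

- If all demands satisfy $X\ge(1+\varepsilon)r$ and $X\ge C\varepsilon^{-6}\delta\log^2(2nm/\varepsilon)$, they can be met in deterministic polynomial time with no extra power (Theorem 3). The leading constant $1$ is a sharp threshold, both for feasibility and for tractability (Theorem 1).
- If all demands satisfy $X\ge C(r+\delta\log\log4m)$, they can be met in expected polynomial time with no extra power (Theorem 4). This condition does not involve the number of users or cells. The order $\log\log m$ cannot be improved (Theorem 2).

The benchmark is the spread allocation supplied to the algorithm. We do not claim to find the best one. The constants are large and have not been optimized.

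Earlier guarantees rely on additional structure. The scheduling algorithms of [6,7] need gains given by a metric. Signal strengthening [8] allows arbitrary gains, but needs them to be the same on every channel. When conflicts are binary and vary with the channel, the problem is cooperative colouring [9]. There, Loh and Sudakov [10] obtained the asymptotically sharp bound in terms of the maximum degree. Partial resampling [11] handles weighted constraints, with an error that depends on column sums. In our problem neither degrees nor column sums are bounded. The closest result with a purely spectral hypothesis is the theorem of Marcus, Spielman and Srivastava [12], which gives a paving factor $O(m^{-1/2})$. For nonnegative matrices we obtain the optimal order $1/m$.

Section 2 gives the model and reduces it to a selection problem for a symmetric matrix. Section 3 proves the two lower bounds, and Section 4 presents the two algorithms. Section 5 derives the paving theorem, and Section 6 concludes.

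## 2 System model and problem definition

We use the model of [1]. There are $n$ users, $m$ subcarriers and a set $Q$ of formats. User $i$ belongs to cell $k(i)$ and needs $r_i$ units of rate. Format $q$ carries $q$ units on one subcarrier and requires the signal-to-interference ratio $SIR(q)>0$.

On subcarrier $j$, the direct gain of user $i$ is $G_i(j)\ge0$, and its gain from another base station $k$ is $G_i^k(j)\ge0$. If $G_i(j)=0$, then $i$ cannot use $j$. The noise power is $BN_0>0$.

An allocation places a set $S(j)$ of users on each subcarrier $j$, at most one per cell, and gives each $i\in S(j)$ a format $q_i$ on that subcarrier. It is *feasible* if all rates are met and, for every $j$, the system

$$
p_i=SIR(q_i)\,\frac{BN_0+\sum_{h\in S(j)\setminus\{i\}}G_i^{k(h)}(j)\,p_h}{G_i(j)},\qquad i\in S(j), \tag{1}
$$

has a nonnegative solution. RRAP asks for a feasible allocation of least total power.

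A *profile* is a family of integers $r_{iq}\ge0$ with $\sum_q q\,r_{iq}\ge r_i$. An allocation *realizes* the profile if user $i$ gets $r_{iq}$ subcarriers with format $q$. In statements about running time, all data are rational. We write $\log$ for $\log_2$.

### 2.1 Spread allocations

A *spread allocation* is any family of powers $e_{ijq}\ge0$ that vanish when $G_i(j)=0$. Its total power is $|e|=\sum e_{ijq}$. Define

$$
\sigma_{ijq}=\frac{G_i(j)\,e_{ijq}}{SIR(q)\Big(BN_0+\sum_{h:\,k(h)\ne k(i)}\sum_{q'}G_i^{k(h)}(j)\,e_{hjq'}\Big)},
\qquad
x_{ijq}=\frac{\sigma_{ijq}}{1+\sum_{h:\,k(h)=k(i)}\sum_{q'}\sigma_{hjq'}} .
$$

Thus $\sigma_{ijq}$ is the ratio of signal to noise plus inter-cell interference, in units of the target. These are the ratios that maximum-ratio combining adds over the band. The denominator of the *share* $x_{ijq}$ accounts for orthogonality inside a cell. Put

$$
X_{iq}=\sum_jx_{ijq},\qquad \delta_{iq}=\max_jx_{ijq}.
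$$

Shares give a relaxation of RRAP. Indeed, the powers of a feasible allocation that realizes $(r_{iq})$ form a spread allocation with $X_{iq}=r_{iq}/2$. Our algorithms go in the opposite direction.

### 2.2 A symmetric formulation for RRAP

Fix a profile and a spread allocation. Split each pair $(i,q)$ into $\max(r_{iq},1)$ *requests*, dividing its powers and shares equally among them. An *option* $a$ consists of a request $u(a)$ and a subcarrier $j(a)$ on which that request has positive power. Its power is $e_a$ and its share is $x_a$. We write $a\in u$ when $u(a)=u$.

For a matrix $A$ indexed by options, $A[S]$ is the principal submatrix on $S$, and $\rho(A,x)$ is the spectral radius of $A\operatorname{diag}(x)$. We use the following standard facts about nonnegative matrices.

- The spectral radius is monotone in the entries.
- If $Az\le\theta z$ for a positive vector $z$, then $\rho(A)\le\theta$.
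- If $A$ is symmetric, then $\rho(A)$ equals the operator norm $\|A\|$.

The next lemma combines uplink–downlink duality [13] with the classical diagonal scaling of M-matrices [14].

**Lemma 1.** *There are costs $g_a>0$ and a symmetric nonnegative matrix $A$, zero on the diagonal and between different subcarriers, with these properties.*

1. *$\rho(A,x)\le1$ and $\sum_ag_ax_a=|e|$.*
2. *If $\|A[S]\|<1$, then $S$ contains at most one option per cell and subcarrier. Moreover, the systems (1) for $S$ have positive solutions, of total power at most $\sum_{a\in S}g_a$.*

*Proof.* For an option $a$ with user $i$, subcarrier $j$ and format $q$, put $\eta_a=SIR(q)BN_0/G_i(j)$. If $b$ is an option on $j$ in a cell $k\neq k(i)$, put $F_{ab}=SIR(q)G_i^k(j)/G_i(j)$. Otherwise put $F_{ab}=0$.

Let $\beta_a<1$ be the total share of the cell of $a$ on $j(a)$, and let $p_a=e_a/x_a$. The definition of the shares gives

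$$
(1-\beta_a)p_a=\eta_a+\sum_bF_{ab}x_bp_b. \tag{2}
$$

Since $p,\eta>0$, the matrix $\operatorname{diag}(1-\beta)^{-1}F\operatorname{diag}(x)$ has spectral radius less than $1$. Replacing $F$ by $F^T$ leaves this radius unchanged. Hence

$$
(1-\beta_a)v_a=1+\sum_bF_{ba}x_bv_b \tag{3}
$$

has a positive solution. Multiply (2) by $x_av_a$ and (3) by $x_ap_a$, and sum over $a$. Comparing the results gives $\sum x_av_a\eta_a=\sum x_ap_a=|e|$. Define

$$
W_{ab}=\tfrac12(v_aF_{ab}p_b+v_bF_{ba}p_a),\qquad d_a=p_av_a,\qquad g_a=\tfrac12(v_a\eta_a+p_a),\qquad c_a=d_a-g_a .
$$

Then $\sum g_ax_a=|e|$. Averaging $v_a$ times (2) and $p_a$ times (3) yields $\sum_bW_{ab}x_b=c_a-\beta_ad_a$. Therefore $c_a>0$ and

$$
\sum_bW_{ab}x_b\le(1-\beta_a)c_a. \tag{4}
$$

Set $A_{ab}=1$ for distinct options with the same cell and subcarrier. For all other pairs set $A_{ab}=W_{ab}/\sqrt{c_ac_b}$.

Let $f\ge0$ and consider $\sum_{a,b}x_ax_bA_{ab}f_af_b$. By the arithmetic–geometric mean inequality and (4), pairs in different cells contribute at most $\sum(1-\beta_a)x_af_a^2$. By Cauchy–Schwarz, pairs in the same cell contribute at most $\sum\beta_ax_af_a^2$. The total is at most $\sum x_af_a^2$, which proves part 1.

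Now suppose $\|A[S]\|<1$, and restrict all vectors and matrices to $S$. No entry of $A[S]$ equals $1$, so the cell constraints hold. Also $w^TWw\le\sum c_aw_a^2$ for every $w$.

Write a Perron vector of $F[S]$ as $(p_aw_a)_a$. Then $w^TWw=\rho(F[S])\sum d_aw_a^2$, so $\rho(F[S])<1$. Thus (1) has a positive solution.

Write this solution, in turn, as $(p_aw_a)_a$. Multiplying its equations by $v_aw_a$ and summing gives

$$
\sum v_a\eta_aw_a=\sum d_aw_a^2-w^TWw\ge\sum g_aw_a^2 .
$$

Its total power is therefore

$$
\sum p_aw_a=\sum(2g_a-v_a\eta_a)w_a\le\sum g_a(2w_a-w_a^2)\le\sum g_a. \qquad\square
$$

Equation (2) is the averaged-interference version of (1), with a margin for the load of the cell. It also gives a way to produce spread allocations. Start from any fractional assignment $x$ with cell loads below $1$, for example a flow with capacitated arcs. If the linear system (2) has a positive solution, then $e_a=x_ap_a$ has shares $x$.

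From now on we discard the requests with $r_{iq}=0$, which can only decrease $\rho(A,x)$ and $\sum g_ax_a$. A *transversal* contains one option of every remaining request. By Lemma 1, it suffices to find a transversal $S$ with

$$
\|A[S]\|<1,\qquad \sum_{a\in S}g_a\le|e|. \tag{5}
$$

Write $X_u=\sum_{a\in u}x_a$ and $\delta_u=\max_{a\in u}x_a$. Both algorithms assume $r_{iq}\le X_{iq}$, so the number $\nu$ of options is at most $nm^2$. The entries of $A$ are square roots of rationals computable in polynomial time. We round them upwards to rationals, which only makes (5) more demanding.

## 3 Problem complexity

This section gives two limits on any conversion theorem. Both use *graph networks*. In such a network each cell has one user, with demand $1$, and there is a single format, with $SIR=1$. The noise power is $1$ and all gains are $0$ or $1$. The cross gains on subcarrier $j$ form the adjacency matrix of a graph on the users that can use $j$.

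System (1) is then solvable exactly when $S(j)$ is an independent set. Putting power $1$ on every usable subcarrier gives

$$
x_{ij}=\frac1{2+\deg_j(i)}. \tag{6}
$$

**Theorem 1.** *Fix $0<\varepsilon<1$ and $C>0$. Deciding feasibility of RRAP with one format and unit demands is NP-hard, even if the input includes a spread allocation in which every user has $X_i\ge1-\varepsilon$ and $X_i\ge C\varepsilon^{-6}\delta_i\log^2(2nm/\varepsilon)$.*

*Proof.* Let $H$ be a graph on $h\geq1$ vertices, and let $m$ be the larger of $\lceil h/\varepsilon\rceil$ and a large constant. Join every vertex of $H$ to a new clique on $m-3$ vertices. Use the resulting graph on all $m$ subcarriers. The network is feasible if and only if $H$ is 3-colourable.

Here $n=m-3+h$, and by (6) every share lies in $[1/(n+1),1/(m-1)]$. Thus $X_i\ge m/(m+h)\ge1-\varepsilon$ and $X_i/\delta_i\ge m/3$. Since $n\le2m$, the last condition of the theorem holds for large $m$. $\square$

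The next construction resembles those used for cooperative colourings of star forests [15].

**Theorem 2.** *For every integer $k\ge1$ there is an infeasible instance with unit demands and a spread allocation in which every user has $X_i\ge k/3\ge\frac19\log\log4m$.*

*Proof.* We build graph networks $I_0,\dots,I_k$ whose users are *leaves* and *centres*. The network $I_0$ has one leaf and no subcarriers.

Suppose $I_{s-1}$ has $L_{s-1}$ leaves. Take $K_s=k(L_{s-1}+2)$ copies of it, on the same subcarriers and with no interference between copies. Add $K_s$ new subcarriers and one new centre, which can use only these. The $t$-th new subcarrier can be used only by the new centre and the leaves of the $t$-th copy. Its graph is the star joining the centre to those leaves. This defines $I_s$.

However the centres of $I_s$ are served, some leaf has all its $s$ subcarriers occupied by adjacent centres. This follows by induction, passing to the copy selected by the newest centre. Hence $I_k$ is infeasible.

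By (6), every leaf of $I_k$ has total share $k/3$ and every centre has total share $k$. Finally, $L_s\le3kL_{s-1}^2$ gives $3kL_s\le(3k)^{2^s}$. Thus $m=\sum_sK_s\le(3k)^{2^k}$, and $\log\log4m\le3k$. $\square$

## 4 Rounding algorithms for RRAP

Algorithm R-SEQ reaches the threshold of Theorem 1. Algorithm R-THIN matches Theorem 2 up to a constant factor.

### 4.1 Algorithm R-SEQ

R-SEQ fills the subcarriers one at a time. A request that is still waiting receives larger shares on later subcarriers. The departure of served requests compensates for this increase. Within a subcarrier we use Lovász's local search for low-degree partitions [16], and we remove the randomness with a pessimistic estimator [17].

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$, and let a profile and a spread allocation $e$ satisfy*

$$
X_{iq}\ge(1+\varepsilon)r_{iq},\qquad X_{iq}\ge C\varepsilon^{-6}\delta_{iq}\log^2(2nm/\varepsilon)
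$$

*whenever $r_{iq}>0$. Then a feasible allocation realizing the profile, with total power at most $|e|$, can be computed deterministically in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Put

$$
\gamma=\frac{\varepsilon}{100},\qquad \Lambda=\Big\lceil\ln\frac{10\nu}{\gamma}\Big\rceil,\qquad \ell=\lceil\gamma^{-3}\rceil,\qquad \kappa=\frac{\gamma^5}{6\Lambda},\qquad \lambda=\frac\Lambda\gamma .
$$

Note that $3\lambda\ell\kappa\le\gamma$.

*Preparation.* Round $A$ upwards within a factor $1+\gamma$. Scale the shares of each request to have sum $1+3\gamma$. This multiplies them by at most $(1+3\gamma)/(1+100\gamma)\le1-47\gamma$. Then delete the options with share below $\gamma/m$. If $C$ is large enough, the new shares satisfy

$$
\rho(A,x)\le1-7\gamma,\qquad X_u\ge1+2\gamma,\qquad \frac\gamma m\le x_a\le\frac{\gamma\kappa}\Lambda,\qquad (1+4\gamma)\sum g_ax_a\le|e| .
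$$

Let

$$
z=\Big(I-\frac{A\operatorname{diag}(x)}{1-6\gamma}\Big)^{-1}\mathbf 1 .
$$

The matrix subtracted from $I$ is self-adjoint for the inner product weighted by $x$, and its norm there is at most $1-\gamma$. Hence $\sum x_az_a^2\le\nu/\gamma^2$, and so $1\le z_a^2\le\nu m/\gamma^3$. Define

$$
P_{ab}=\frac{z_b}{z_a}\min\Big\{A_{ab},\frac{z_a}{z_b},\frac{z_b}{z_a}\Big\}.
$$

Then $P_{ab}\le1$, $z_a^2P_{ab}=z_b^2P_{ba}$, and $\sum_bP_{ab}x_b\le1-6\gamma$.

Call a set $S$ *light* if $\sum_{b\in S}P_{ab}<1$ for all $a\in S$. If the minimum above is smaller than $A_{ab}$, then $P_{ab}=1$ or $P_{ba}=1$. A light set contains no such pair. Thus $P[S]$ is similar to $A[S]$, and $\|A[S]\|<1$.

*One subcarrier.* Consider a set of options on one subcarrier, with numbers $\pi_a\in[\gamma/m,\kappa]$ such that $\sum_bP_{ab}\pi_b\le1-5\gamma$ for each of them. We construct in polynomial time an explicit distribution on light subsets $S$ with

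$$
(1+\gamma)\pi_a\le\Pr[a\in S]\le(1+3\gamma)\pi_a,\qquad \Pr[a,b\in S]\le2\ell\pi_a\pi_b\quad(a\ne b). \tag{7}
$$

Mark the options 3-wise independently, with probabilities

$$
\alpha_a\in\Big[\frac{1+\gamma}{1-\gamma}\,\ell\pi_a,\ (1+3\gamma)\ell\pi_a\Big].
$$

These intervals lie in $[0,1]$ and have length at least $1/m$. Random polynomials of degree at most two over a prime field of size $\Theta(\nu+m)$ therefore give a sample space of polynomial size.

Given that $a$ is marked, the sum of $P_{ab}$ over marked $b$ has mean at most $(1-2\gamma)\ell$ and variance at most $\ell$. Discard $a$ if this sum exceeds $(1-\gamma)\ell$. By Chebyshev's inequality, this has conditional probability at most $1/(\gamma^2\ell)\le\gamma$.

Put the remaining marked options into $\ell$ classes. While some $a$ has $\sum_bP_{ab}\ge1$ within its own class, move it to a class where this sum is at most $1-\gamma$. Such a class exists by averaging. Each move decreases the sum of $z_a^2P_{ab}$ over unordered pairs in a common class by at least $\gamma$. Initially this sum is at most $\nu^3m/\gamma^3$. Hence all classes are light after polynomially many moves.

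Let $S$ be a uniformly random class. Then $(1-\gamma)\alpha_a/\ell\le\Pr[a\in S]\le\alpha_a/\ell$ and $\Pr[a,b\in S]\le\alpha_a\alpha_b/\ell$. This proves (7).

*The sequence of subcarriers.* Let $x_{uj}$ be the share of request $u$ on $j$, possibly zero. Define

$$
\tau_u(j)=\max\Big\{\frac\gamma\Lambda,\ 1-\sum_{j'<j}x_{uj'}\Big\},\qquad \pi_{uj}=\frac{x_{uj}}{\tau_u(j)}\le\kappa .
$$

We have

$$
\tau_u(j+1)\ge(1-\pi_{uj})\tau_u(j),\qquad \sum_j\pi_{uj}\ge\Lambda. \tag{8}
$$

The second inequality holds because shares of total at least $\gamma$ remain once the partial sum has reached $1$.

Let $I_u(j)$ indicate that $u$ is still unserved just before subcarrier $j$ is processed. Let $\mathrm{cost}(j)$ be the sum of $g_a$ over the options selected so far. Put

$$
Y_u(j)=\frac{I_u(j)}{\tau_u(j)},\qquad L_a(j)=\sum_bP_{ab}x_bY_{u(b)}(j),
$$

and

$$
\begin{aligned}
\Phi(j)={}&\sum_{a:\,j(a)\ge j}\exp\big(\lambda(L_a(j)-1+5\gamma)\big)+\sum_uI_u(j)\exp\Big(-\sum_{j'\ge j}\pi_{uj'}\Big)\\
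&+\frac1{|e|}\Big(\mathrm{cost}(j)+(1+3\gamma)\sum_{a:\,j(a)\ge j}g_ax_aY_{u(a)}(j)\Big).
\end{aligned}
$$

Initially,

$$
\Phi(1)\le2\nu\exp(-\Lambda)+\frac{1+3\gamma}{1+4\gamma}\le1-\frac\gamma2 .
$$

Suppose $\Phi(j)<1$. Then $L_a(j)<1-5\gamma$ whenever $j(a)\ge j$. We may therefore apply (7) to the options on $j$ of the waiting requests, with the numbers $\pi_{uj}$. We claim that selecting this random set gives $\mathbb E\,\Phi(j+1)\le\Phi(j)$.

A waiting request is served with probability at least $\pi_{uj}$. This handles the second sum in $\Phi$, and by (8) it gives $\mathbb E\,Y_u(j+1)\le Y_u(j)$. Together with the upper bound on $\Pr[a\in S]$ in (7), it also handles the cost term.

For the first sum, fix $a$ with $j(a)>j$ and put

$$
w_b=\frac{P_{ab}x_bI_{u(b)}(j)}{\tau_{u(b)}(j+1)},\qquad M=\sum_bw_b\pi_{u(b)j},\qquad Z=\sum_bw_b\,\mathbf 1[u(b)\text{ is served on }j].
$$

The options with $w_b>0$ lie on one subcarrier, so they belong to distinct requests. Also $w_b\le\kappa$. By (8), $\sum_bw_b-M\le L_a(j)<1$. Hence $\sum_bw_b\le2$, $M\le2\kappa$, and

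$$
L_a(j+1)=\sum_bw_b-Z\le L_a(j)+M-Z .
$$

From (7) we get $\mathbb EZ\ge(1+\gamma)M$ and $\mathbb EZ^2\le2\kappa M+2\ell M^2\le6\ell\kappa M$. Since $Z\ge0$,

$$
\mathbb E\exp(-\lambda Z)\le1-\lambda(1+\gamma)M+3\lambda^2\ell\kappa M\le\exp(-\lambda M).
$$

This proves the claim.

R-SEQ selects the set in the sample space that minimizes $\Phi(j+1)$, evaluated within an additive error $\gamma/(10m)$. Then $\Phi<1$ throughout. At $j=m+1$, this says that every request is served and that the cost is below $|e|$. Every subcarrier carries a light set, so (5) holds. $\square$

### 4.2 Algorithm R-THIN

R-THIN repeatedly replaces many small shares by fewer, larger ones. Repeated thinning with the local lemma is a known method; see, for example, [10].

The obstacle here is that one option may affect arbitrarily many requests, so the local lemma cannot protect them all. We therefore let a request *waive* some interactions, meaning that they are removed from its constraints. Choosing these interactions in the right order bounds the total influence of each random choice. The waived interactions form a matrix of small norm, which power control can absorb.

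We use the following results of Moser and Tardos [18] and of Haeupler, Saha and Srinivasan [19]. Let finitely many bad events depend on independent variables. Suppose that numbers $\mu(E)\in(0,1)$ satisfy

$$
\Pr[E]\le\mu(E)\prod_{E'}(1-\mu(E')),
$$

where $E'$ ranges over the other bad events sharing a variable with $E$. Then repeatedly resampling a violated event avoids all bad events after at most $\sum_E\mu(E)/(1-\mu(E))$ expected resamplings. In the output, the probability of any event grows by a factor of at most $\prod_E(1-\mu(E))^{-1}$, where $E$ ranges over the bad events sharing a variable with it.

The next lemma replaces bounded dependence by bounded total influence. Its dyadic splitting follows Harvey's argument for linear functions [20].

**Lemma 2.** *Let $\xi_1,\dots,\xi_N$ be independent Bernoulli variables, and let $f_1,\dots,f_L\ge0$ be functions of them, computable in polynomial time. Suppose that changing $\xi_a$ changes $f_i$ by at most a given number $c_{ia}$. Suppose also that, for some $R\ge100$ and all $i,a$,*

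$$
\sum_{a'}c_{ia'}\le R,\qquad\sum_{i'}c_{i'a}\le R,\qquad\mathbb Ef_i\le R^{-11}.
$$

*Given weights $w_a\ge0$, one can find an outcome with all $f_i<1$ and $\sum w_a\xi_a\le(1+1/R)\sum w_a\mathbb E\xi_a$, in expected time polynomial in $R$ and the input size.*

*Proof.* For $0\le s\le s^*=\lceil\log N\rceil$, put

$$
\omega_s=R^{-4}2^{-s},\qquad V_{is}=\{a:c_{ia}>\omega_s\},\qquad N_{is}=|V_{is}|,\qquad f_{is}=\mathbb E[f_i\mid\xi_a,\ a\in V_{is}].
$$

Then $N_{is}\le R^52^s$. For fixed $s$, each variable lies in at most $R^52^s$ of the sets $V_{is}$.

Let $E_{i0}$ be the event $f_{i0}>1/4$. For $s\ge1$, let $E_{is}$ be the event

$$
f_{is}-f_{i,s-1}>\lambda_{is},\qquad\text{where }\lambda_{is}=\omega_{s-1}(N_{is}R^{-2}+R^3s).
$$

Markov's inequality gives $\Pr[E_{i0}]\le4R^{-11}$. For $s\ge1$, condition on the variables in $V_{i,s-1}$. Each remaining variable has influence at most $\omega_{s-1}$, so McDiarmid's bounded differences inequality gives

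$$
\Pr[E_{is}]\le\exp(-2N_{is}R^{-4}-4Rs).
$$

Take $\mu(E_{is})=\frac12R^{-10}4^{-s}$. The sum of $\mu$ over the events involving one variable is at most $R^{-5}$. The product in the local lemma condition for $E_{is}$ is therefore at least $\exp(-2N_{is}R^{-5})$. The two probability bounds above now verify the condition.

We have $\sum_{s\ge1}\omega_{s-1}N_{is}\le4\sum_ac_{ia}\le4R$, so $\sum_{s\geq1}\lambda_{is}\le8/R$. Also $|f_i-f_{is^*}|\le N\omega_{s^*}\le R^{-4}$. Avoiding all bad events thus gives $f_i\le1/4+8/R+R^{-4}$.

To test the events, estimate each $f_{is}$ by averaging over one fixed random sample of the unconditioned variables. Put $\zeta=1/(10s^*+10)$. The range of each $f_i$ has length at most $R$. By Hoeffding's inequality and a union bound, a sample of polynomial size makes all estimates accurate within $\zeta$, at all $2^N$ outcomes, with probability at least $1/2$.

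Define the bad events through these estimates, raising the threshold by $\zeta$ for $s=0$ and by $2\zeta$ otherwise. When the estimates are accurate, each new event is contained in the old one and depends on the same variables. Avoiding them gives $f_i\le1/4+8/R+R^{-4}+1/5<1$.

By [19], resampling increases $\mathbb E\sum w_a\xi_a$ by a factor of at most $\exp(2R^{-5})$. By Markov's inequality, the required weight bound holds with probability at least $1/(2R)$. Abort a run after $4RL$ resamplings, which happens with probability at most $1/(4R)$. A complete trial therefore succeeds with probability at least $1/(8R)$. Success can be checked, so we repeat until it occurs. $\square$

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let a profile and a spread allocation $e$ satisfy*

$$
X_{iq}\ge C\,(r_{iq}+\delta_{iq}\log\log4m)
$$

*whenever $r_{iq}>0$. Then a feasible allocation realizing the profile, with total power at most $|e|$, can be computed by a Las Vegas algorithm in expected polynomial time.*

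*Proof.* Put $T=2^{10}$, $D=8000$, $K=T^{81}+1$ and $C=24K$.

*Preparation.* Round $A$ upwards within a factor $2$. Then multiply $A$ by $2K$ and divide $x$ by $8K$. For the rescaled data,

$$
\rho(A,x)\le\tfrac12,\qquad X_u\ge3+D\delta_u\log\log4m .
$$

To obtain (5), it suffices to find a transversal with $\|A[S]\|\le K$ and cost at most $2\sum g_ax_a$.

Let $z=(I-A\operatorname{diag}(x))^{-1}\mathbf1$ and $P_{ab}=A_{ab}z_b/z_a$. Then

$$
\sum_bP_{ab}x_b\le1,\qquad P_{ba}=P_{ab}(z_a/z_b)^2. \tag{9}
$$

During the algorithm, options are deleted and unordered pairs are waived. The matrix $P$ is always restricted to the surviving options, with both entries of each waived pair set to zero. These operations preserve the identity in (9).

*The invariant.* Let $t_s=T^{4^s}$, and let $J\geq0$ be least with $t_J^{32}\ge m$. Then $J\le\log\log4m$, and $t_J$ is polynomial in $m$. Define

$$
\theta_s=1+\sum_{s<r\le J}\frac2{t_r}\le2,\qquad M_u(s)=1+\sum_{1\le r\le s}\Big(D\delta_u+\frac3{t_r}\Big).
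$$

The algorithm passes through levels $s=J,\dots,0$. At level $s$, writing $t=t_s$, the surviving options carry weights $y_a$ such that:

- **(a)** $t^{-32}\le y_a\le\max\{\delta_{u(a)},t^{-32}\}$;
- **(b)** $P_{ab}\le t^{64}$ and $\sum_b\min\{P_{ab},t^{16}\}\,y_b\le\theta_s$;
- **(c)** $\sum_{a\in u}y_a\ge M_u(s)$.

At level $J$, take $y=x$ and delete the options of weight below $t_J^{-32}$. Each request loses weight at most $1$, so (a) and (c) hold. Property (b) follows from (9).

At every level, (a) and (b) imply

$$
\sum_bP_{ab}\le2t^{80}\le\Delta,\qquad\text{where }\Delta=t^{81}. \tag{10}
$$

*Thinning.* Let $s\ge1$. First delete options one at a time for as long as (c) can be maintained. Each request then has total weight at most $3+Ds\le\sqrt t/10$. In particular, it has at most $\Delta$ options.

Put $\hat y_a=\max\{y_a,t^{-8}\}$ and $y'_a=\hat y_a\xi_a$, where the $\xi_a$ are independent Bernoulli variables with means $y_a/\hat y_a$. For $h\ge1$, define

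$$
V_a(h)=\{b:P_{ab}>0,\ z_b\le hz_a\},
$$

$$
H_a(h)=\sum_{b\in V_a(h):\,P_{ab}>t^{16}}\xi_b,\qquad L_a(h)=\sum_{b\in V_a(h)}\min\{P_{ab},t^4\}\,y'_b,
$$

$$
\psi_a(h)=\min\Big\{1,\ H_a(h)+\big(t(L_a(h)-\theta_s)-1\big)_+\Big\}.
$$

If $\psi_a(h)<1$, then $H_a(h)=0$ and $L_a(h)<\theta_{s-1}$.

By (b), $\mathbb EH_a(h)\le2t^{-8}$ and $\mathbb EL_a(h)\le\theta_s$. Since $\operatorname{Var}y_b'\le t^{-8}y_b$, we also have $\operatorname{Var}L_a(h)\le2t^{-4}$. The inequalities of Markov and Chebyshev give

$$
\mathbb E\psi_a(h)\le3t^{-2}. \tag{11}
$$

For a request $u$, put

$$
Z_u(h)=\sum_{a\in u}y'_a(1-\psi_a(h)),\qquad
\varphi_u(h)=\min\Big\{1,\ t\big(M_u(s)-D\delta_u-2/t-Z_u(h)\big)_+\Big\}.
$$

The function $\varphi_u$ is nondecreasing in $h$. If $\varphi_u(h)<1$, then $Z_u(h)>M_u(s-1)$. We claim that

$$
\mathbb E\varphi_u(h)\le2t^{-D/2}. \tag{12}
$$

Chernoff's lower tail bound, applied to the options with $y_a<t^{-8}$, shows that $\sum_{a\in u}y_a'<\sum_{a\in u}y_a-1/t$ has probability at most $\exp(-t^5)\le t^{-D/2}$.

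Next, the terms $y'_a\psi_a(h)$ for $a\in u$ are independent, because they involve different subcarriers. Put $Y=D\delta_u+1/t$. Each term is at most $\max\{\delta_u,t^{-8}\}\le Y/D$. Since $A$ has zero diagonal, $y'_a$ is independent of $\psi_a(h)$. By (11), the sum of the terms therefore has mean $\bar Y\le0.3\,t^{-3/2}$. Chernoff's upper tail bound shows that it exceeds $Y$ with probability at most $(\mathrm e\bar Y/Y)^D\le t^{-D/2}$.

Outside these two events $\varphi_u(h)=0$, which proves (12).

*Bounding the influences.* We apply Lemma 2 to one function for each request $u$ and one for each option $b$:

$$
f_u=\varphi_u(1),\qquad f_b=t^{83}\sum_{a:\,z_a<z_b}P_{ba}\,\varphi_{u(a)}(z_b/z_a).
$$

Consider a change of one variable $\xi_v$. If $v\in u$, then $\varphi_u(h)$ changes by at most $t$. If $v\notin u$, then $\varphi_u(h)$ can change only through the option $a'\in u$ on the subcarrier of $v$. This requires $z_v/z_{a'}\le h$, and the change is then at most $2t^2P_{a'v}$.

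By (10), the total influence on $\varphi_u(h)$ is at most $3t^2\Delta^2$. The total influence on any one of our functions is thus at most $3t^{85}\Delta^3$.

Now fix $v$ and sum its influences over all the functions. If $z_v\le z_{a'}$, then $P_{a'v}\le P_{va'}$. The functions $f_u$ therefore contribute at most $t+2t^2\Delta$. Similarly, the terms of the functions $f_b$ with $u(a)=u(v)$ contribute at most $t^{84}\Delta^2$. The remaining terms contribute at most

$$
2t^{85}\sum_{a'}\ \sum_{a\in u(a')}\ \sum_{b:\,z_b/z_a\ge z_v/z_{a'}}P_{a'v}P_{ba}. \tag{13}
$$

Here the ordering by ratios is essential. For every term of (13), identity (9) gives

$$
P_{a'v}P_{ba}=P_{va'}P_{ab}\Big(\frac{z_v/z_{a'}}{z_b/z_a}\Big)^2\le P_{va'}P_{ab}.
$$

Only row sums of $P$ remain, so (13) is at most $2t^{85}\Delta^3$.

Both influence conditions of Lemma 2 therefore hold with $R=t^{330}$. By (10) and (12), every function has mean at most $2t^{164-D/2}\le R^{-11}$. We obtain an outcome with all $f_u<1$, all $f_b<1$, and

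$$
\sum g_ay'_a\le(1+1/R)\sum g_ay_a. \tag{14}
$$

*Passing to the next level.* Waive every pair with $P_{ab}>0$, $z_a<z_b$ and $\varphi_{u(a)}(z_b/z_a)=1$. Let $U$ have entries $U_{ab}=A_{ab}$ on these ordered pairs and zero elsewhere. Then $Uz\le\Delta z$ by (10), and $U^Tz\le t^{-83}z$ because $f_b<1$. Hence $U^TUz\le t^{-2}z$, and

$$
\|U+U^T\|\le2/t. \tag{15}
$$

For each request $u$, consider the number $1$ and the ratios $z_b/z_a>1$ with $a\in u$ and $P_{ab}>0$. Let $h_u$ be the largest of these for which $\varphi_u(h_u)<1$. It exists because $f_u<1$. Every unwaived neighbour of an option $a\in u$ lies in $V_a(h_u)$.

Keep the options with $\xi_a=1$ and $\psi_a(h_{u(a)})<1$, and give them the weights $y'_a$. Since $t_{s-1}=t^{1/4}$, property (a) holds at level $s-1$. Property (b) follows from $H_a(h_{u(a)})=0$ and $L_a(h_{u(a)})<\theta_{s-1}$. Request $u$ keeps weight at least $Z_u(h_u)>M_u(s-1)$, which gives (c).

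*The output.* At level $0$, every request has total weight at least $1$. Select its cheapest surviving option. By (14), the resulting transversal $S$ costs at most $2\sum g_ax_a$.

The unwaived part of $A[S]$ is symmetric and similar to $P[S]$, so by (10) its norm is at most $T^{81}$. By (15), the waived parts have total norm at most $\sum_{s\ge1}2/t_s<1$. Thus $\|A[S]\|\le K$.

There are $O(\log\log4m)$ levels, and $R$ is polynomial in $m$ at each of them. The expected running time is therefore polynomial. $\square$

## 5 Paving results

With one user per cell, the two algorithms give a statement about matrices.

**Corollary 1.** *Let $F_1,\dots,F_m$ be nonnegative $n\times n$ matrices with zero diagonal. There is a partition $S_1,\dots,S_m$ of $\{1,\dots,n\}$, with empty parts allowed, such that*

$$
\rho(F_j[S_j])\le\frac{C'}m\,\rho(F_j)\qquad\text{for every }j,
$$

*where $C'$ is an absolute constant. If $0<\varepsilon\le1$ and $m\ge C'\varepsilon^{-6}\log^2(2nm/\varepsilon)$, the factor $C'/m$ can be replaced by $(1+2\varepsilon)/m$.*

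*Proof.* Fix $\sigma>0$ and numbers $\rho_j>\rho(F_j)$. Take one user per cell, with demands, direct gains, noise and target all equal to $1$. On subcarrier $j$, use the cross gains $F_j/(\sigma\rho_j)$ and the spread powers $\sigma(I-F_j/\rho_j)^{-1}\mathbf1$. Every share equals $\sigma/(1+\sigma)$, so $X_i/\delta_i=m$.

A feasible allocation with one subcarrier per user is a partition with $\rho(F_j[S_j])<\sigma\rho_j$. The first assertion is trivial for $m\le C'$. For $m>C'$, with $C'$ large, Theorem 4 applies with $\sigma=C'/m$. Under the second hypothesis, Theorem 3 applies with $\sigma=(1+2\varepsilon)/m$.

Finally, let $\rho_j\downarrow\rho(F_j)$ and use the fact that there are finitely many partitions. $\square$

No factor below $1/m$ holds for all $n$. Indeed, let every $F_j$ be the adjacency matrix of the complete graph. Then $\rho(F_j)=n-1$, and some part has spectral radius at least $n/m-1$.

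For symmetric matrices, the theorem of [12] gives the factor $O(m^{-1/2})$ in this setting. Corollary 1 also shows that more than $C'\rho$ graphs on a common vertex set, each of spectral radius at most $\rho$, have a cooperative colouring. That is, one can choose an independent set in each graph so that the chosen sets cover all vertices. Such graphs can have maximum degree $\rho^2$. The maximum degree bound [10] therefore requires $O(\rho^2)$ graphs, and the degeneracy bound of [21] requires $O(\rho\log\rho)$.

## 6 Conclusions

For arbitrary frequency-selective gains, a spread allocation with sufficient shares can be converted into an OFDMA allocation with no rate loss and no additional power. When every total share exceeds its largest term by a polylogarithmic factor, a margin of $1+\varepsilon$ suffices, and the constant $1$ is sharp. With a constant margin, the only further allowance is $O(\delta\log\log m)$, however large the network, and the double logarithm is necessary.

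It remains open whether the margin $1+\varepsilon$ can be attained under a condition that does not depend on the number of users.
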